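# The Number of Multipliers in Second Order Sufficient Conditions for Time-Optimal Bang-Bang Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order sufficient condition (SSC) used by Maurer and Osmolovskii for time-optimal bang-bang controls involves a maximum of quadratic forms over all Pontryagin multipliers, whereas their $Q$-transformation test uses one multiplier. We determine the gap between the two for normal extremals in $\mathbb R^n$ with fixed endpoints and $s$ simple, transversal switchings. If $n\le4$ or $s\le3$, the SSC holds exactly when some multiplier passes the test. For every other pair $(n,s)$, no bounded number of multipliers is enough. If the SSC holds with relative margin $\mu$, then $C\mu^{-\kappa/2}$ multipliers suffice, where $\kappa=\min\{\lfloor (n-3)/2\rfloor,\,s-3\}$ and $C$ depends on $s$ and the cone of multipliers. Smooth autonomous single-input systems with a fixed cone show that the exponent is sharp. For $n=5$ and $s=4$, the need for many multipliers survives $C^2$-small perturbations of the system, provided that the endpoints are adjusted.

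**Key words.** bang-bang control, second order sufficient conditions, nonunique multipliers, $Q$-transformation, lower bounds

**AMS subject classifications.** 49K15, 49K30, 90C20

## 1. Introduction

In the theory of higher order conditions of Levitin, Milyutin, and Osmolovskii [5], the multiplier may depend on the critical direction. The resulting SSC for bang-bang controls asks that a maximum of quadratic forms be positive on the critical subspace; cf. Milyutin and Osmolovskii [8] and Osmolovskii and Maurer [11]. Maurer and Osmolovskii [6] derived a practical test for the time-optimal problem, based on a linear matrix differential equation with jumps. Their test works with one multiplier. They stress that the SSC itself does not assume uniqueness of the multiplier, and they quote a four-dimensional example from [9] in which the multipliers form a segment.

The sufficient conditions obtained by Hamiltonian methods also use one multiplier; cf. Agrachev, Stefani, and Zezza [2] and Poggiolini and Spadini [12]. The same holds for the recent conjugate point condition of Agrachev and Motta [1], whose accompanying necessary condition bounds an index by the corank. In nonlinear programming, one multiplier is known to be insufficient in general (see Anitescu [3]), while two can always be replaced by one (Yuan [13]). The quadratic forms of bang-bang control have a special structure, however, and these results do not say how many multipliers they require. We know of no earlier answer to this question.

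We answer it for normal extremals with fixed endpoints that satisfy the SSC of [6]. Let $n$ be the state dimension, $s$ the number of switchings, and $N$ the least number of multipliers needed in the SSC. We prove that $N=1$ if $n\le4$ or $s\le3$. For $n\ge5$ and $s\ge4$ we prove
$$N\le C\mu^{-\kappa/2},\qquad \kappa=\min\Big\{\Big\lfloor\frac{n-3}{2}\Big\rfloor,\ s-3\Big\},\tag{1.1}$$
where $\mu$ is the relative margin of the SSC and $C$ depends only on $s$ and the cone of multipliers. For each such pair $(n,s)$ we construct examples with a fixed cone that attain the exponent.

Two features of bang-bang control account for these numbers. The minimum principle fixes the sign of certain coefficients of the quadratic form, which gains one dimension over Yuan's lemma. Moreover, the cone of multipliers is cut out by one-parameter families of inequalities, which produces the integer part in (1.1).

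Section 2 recalls the SSC and the test. The upper bounds are proved in section 3, and the examples are constructed in section 4. In section 5 we show that the smallest example is stable under perturbation of the system when the endpoints may move, and that a piecewise smooth verification function for it needs many pieces.

## 2. Bang-bang extremals and their multipliers

**2.1. Statement of the problem, minimum principle.** We minimize $T$ subject to
$$\dot x=f(t,x,u)=a(t,x)+B(t,x)u,\qquad x(0)=x_0,\quad x(T)=x_1,\quad u(t)\in U.\tag{2.1}$$
Here $x\in\mathbb R^n$, the functions $a,B$ are of class $C^2$, and $U$ is a compact convex polyhedron. Fix an admissible trajectory $\mathcal T$ whose control is piecewise constant, with switching points $0<t_1<\dots<t_s<T$, $s\ge1$. Superscripts $k\pm$ denote one-sided limits at $t_k$, and $[\,\cdot\,]^k$ denotes the jump.

Let $\dot\Phi=f_x(t)\Phi$, $\Phi(0)=I$, along $\mathcal T$. With a row vector $\lambda\in\mathbb R^n$ we associate
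$$\psi(t)=\lambda\Phi(t)^{-1},\qquad H=\psi f,\qquad \sigma_\lambda(t)=\psi(t)B(t,x(t)),\qquad \psi_0=-\psi(T)\dot x(T).$$
The *cone of multipliers* $\Lambda$ consists of all $\lambda$ such that
$$\psi_0\ge0,\qquad \sigma_\lambda(t)(v-u(t))\ge0\quad\text{for } v\in U,\ t\ne t_1,\dots,t_s.\tag{2.2}$$
The set $M_0=\{\lambda\in\Lambda:|\lambda|=1\}$ is the set of normed multipliers in [6]. The quantities $D^k(\lambda)=-\dot\sigma_\lambda(t_k\pm0)[u]^k$ do not depend on the choice of sign, and by [6, Proposition 2.2],
$$D^k(\lambda)\ge0\qquad\text{for all }\lambda\in\Lambda.\tag{2.3}$$

We call $\lambda\in\Lambda$ *strict* if $\psi_0>0$, all $D^k(\lambda)$ are positive, and for every $t\in[0,T]$ the minimizers of $\sigma_\lambda(t)v$ over $U$ form the segment $[u(t-0),u(t+0)]$. If each of these three properties holds for some multiplier, the sum of those multipliers is strict. If $\lambda^*$ is strict, so is $\lambda+\delta\lambda^*$ for all $\lambda\in\Lambda$ and $\delta>0$.

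**2.2. Critical subspace and quadratic form.** Put $g_k=\Phi(t_k)^{-1}[\dot x]^k$, and let $r$ be the rank of $g_1,\dots,g_s$. For $\xi\in\mathbb R^s$ define
$$\bar x(t)=-\Phi(t)\sum_{t_k>t}g_k\xi_k,\qquad \bar x^k_{\rm av}=\tfrac12(\bar x^{k-}+\bar x^{k+}),$$
$$\Omega(\lambda,\xi)=\sum_{k=1}^s\big(D^k(\lambda)\xi_k^2+2[H_x]^k\bar x^k_{\rm av}\xi_k\big)+\int_{t_1}^{t_s}\langle H_{xx}\bar x,\bar x\rangle\,dt.\tag{2.4}$$
This expression is linear in $\lambda$ and quadratic in $\xi$. The *critical subspace* is $\mathcal K=\{\xi:\sum g_k\xi_k=0\}$. By (2.2), $\Lambda$ lies in $L=\{\lambda:\lambda g_k=0\text{ for all }k\}$. We have
$$\dim\mathcal K=s-r,\qquad \dim L=n-r.\tag{2.5}$$

We say that *Condition $\mathcal B$* holds if a strict multiplier exists and
$$\max_{\lambda\in M_0}\Omega(\lambda,\xi)>0\qquad\text{for all }\xi\in\mathcal K\setminus\{0\}.\tag{2.6}$$
This is the normal case of the condition so named in [6].

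**Theorem 2.1** (see [6, Theorem 3.3 and section 3.3]). *Under Condition $\mathcal B$, the trajectory $\mathcal T$ is a strict strong local minimum of (2.1).*

**Definition 2.2.** *Under Condition $\mathcal B$, let $N$ be the least cardinality of a nonempty subset of $M_0$ that can replace $M_0$ in (2.6). If $\mathcal K\neq\{0\}$, the relative margin is*
$$\mu=\frac{\min_\xi\max_\lambda\Omega(\lambda,\xi)}{\max_\xi\max_\lambda|\Omega(\lambda,\xi)|}\in(0,1],$$
*where $\lambda$ ranges over $M_0$ and $\xi$ over the unit sphere of $\mathcal K$.*

By compactness of the sphere, $N$ is finite. The $N$ multipliers may be taken strict, since we can add a small multiple of a strict multiplier to each.

**2.3. The $Q$-test.** Let $Q(t)$ be a symmetric matrix, with $Q^{1-}$ also prescribed, that satisfies
$$\dot Q+f_x^*Q+Qf_x+H_{xx}=0$$
between the switching points. Put $q_k=([\dot x]^k)^*Q^{k-}-[\dot\psi]^k$ and $b_k=D^k(\lambda)-q_k[\dot x]^k$. A strict multiplier *passes the $Q$-test* if some such $Q$ satisfies
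$$b_k>0\quad(k\le s),\qquad b_k[Q]^k=q_k^*q_k\quad(k<s).\tag{2.7}$$
This is the test of [6, Theorem 4.6], which builds on Osmolovskii and Lempio [10]. Its converse is a standard penalization argument (cf. Hestenes [4]), which we include for completeness.

**Proposition 2.3.** *A strict multiplier $\lambda$ passes the $Q$-test if and only if $\Omega(\lambda,\cdot)$ is positive on $\mathcal K\setminus\{0\}$.*

*Proof.* Suppose that (2.7) holds at $t_1,\dots,t_{k-1}$ and that $\xi_j=0$ for $j>k$. Integrating $\frac d{dt}\langle Q\bar x,\bar x\rangle=-\langle H_{xx}\bar x,\bar x\rangle$ and using the algebraic identities [6, (4.13), (4.18)], we obtain
$$\Omega(\lambda,\xi)-\langle Q^{1-}\bar x^{1-},\bar x^{1-}\rangle=\sum_{j<k}b_j^{-1}(b_j\xi_j+q_j\bar x^{j+})^2+b_k\xi_k^2.\tag{2.8}$$
Here $\bar x^{j+}$ depends only on $\xi_{j+1},\dots,\xi_k$. Since $\mathcal K=\{\xi:\bar x^{1-}=0\}$, the case $k=s$ shows that the test implies positivity.

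Conversely, positivity on $\mathcal K\setminus\{0\}$ makes $\Omega+\rho|\bar x^{1-}|^2$ positive definite on $\mathbb R^s$ for large $\rho$. Start with $Q^{1-}=-\rho I$ and suppose that $Q$ has been constructed up to $t_k-0$. Take $\xi_k=1$ and choose $\xi_{k-1},\dots,\xi_1$ successively so that the sum in (2.8) vanishes. Then $b_k>0$, and the jump condition continues $Q$ past $t_k$. ∎

Thus, under Condition $\mathcal B$, some multiplier passes the $Q$-test exactly when $N=1$.

## 3. Upper bounds for the number of multipliers

**3.1. Cases in which one multiplier suffices.** We use Yuan's lemma [13]: if the maximum of two real quadratic forms is nonnegative everywhere, then some convex combination of them is positive semidefinite. Subtracting $\delta|\xi|^2$ gives the corresponding statement with strict inequalities. The case $r\le1$ below adapts a device from quadratic programming with sign conditions on the off-diagonal coefficients; cf. Zhang [14].

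**Theorem 3.1.** *Let Condition $\mathcal B$ hold. If $r\le1$, $n-r\le2$, or $s-r\le1$, then $N=1$. In particular, for $n\le4$ or $s\le3$, Condition $\mathcal B$ holds if and only if some strict multiplier passes the $Q$-test.*

*Proof.* If $s-r\le1$, then $\dim\mathcal K\le1$ and the claim is clear. We may therefore assume $\mathcal K\ne\{0\}$.

Let $n-r\le2$. Take finitely many strict multipliers that suffice in (2.6), and scale them so that $D^1(\lambda)=1$. By (2.5) they lie on a line. The two outermost ones then suffice, and Yuan's lemma replaces them by one.

Let $r\le1$, and write $g_k=c_kg$ with $g\ne0$. For $\xi\in\mathcal K$ we have $\bar x=z_j\Phi(t)g$ on the $j$th arc, $j=0,\dots,s$, where
$$z_0=z_s=0,\qquad z_k-z_{k-1}=c_k\xi_k.$$
Hence $\mathcal K$ is parametrized by the $z_j$ and by those $\xi_k$ for which $c_k=0$. The only constraints are $z_0=z_s=0$ and $z_k=z_{k-1}$ when $c_k=0$. For $c_k\neq0$ we have $2\bar x^k_{\rm av}\xi_k=c_k^{-1}(z_k^2-z_{k-1}^2)\Phi(t_k)g$. Therefore
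$$\Omega=\sum_jA_j(\lambda)z_j^2+\sum_{c_k\ne0}\frac{D^k(\lambda)}{c_k^2}(z_k-z_{k-1})^2+\sum_{c_k=0}\big(D^k(\lambda)\xi_k^2+h_k(\lambda)z_k\xi_k\big)\tag{3.1}$$
with linear functions $A_j,h_k$.

Let $\xi^1,\dots,\xi^m$ be nonzero elements of $\mathcal K$. Collect their coordinates $z_j$ and $\xi_k$ into vectors $Z_j,\Xi_k\in\mathbb R^m$. Put $z_j=|Z_j|$ and, for $c_k=0$,
$$\xi_k=\langle\Xi_k,Z_k\rangle/|Z_k|\quad\text{if }Z_k\ne0,\qquad \xi_k=|\Xi_k|\quad\text{if }Z_k=0.$$
These values define a nonzero $\xi\in\mathcal K$. They satisfy $|z_k-z_{k-1}|\le|Z_k-Z_{k-1}|$, and for $c_k=0$ also $|\xi_k|\le|\Xi_k|$ and $z_k\xi_k=\langle Z_k,\Xi_k\rangle$. By (2.3) and (3.1),
$$\Omega(\lambda,\xi)\le\sum_{i=1}^m\Omega(\lambda,\xi^i)\qquad\text{for all }\lambda\in\Lambda.\tag{3.2}$$

Let $\Omega_\lambda$ be the symmetric operator of $\Omega(\lambda,\cdot)$ on $\mathcal K$. Every positive semidefinite operator $X$ of trace one is a sum of operators $\xi^i(\xi^i)^*$. So (2.6) and (3.2) give $\max_{\lambda\in M_0}\operatorname{tr}(\Omega_\lambda X)>0$ for every such $X$. These operators form a compact convex set. The minimax theorem yields one $\lambda\in\operatorname{co}M_0$ with $\operatorname{tr}(\Omega_\lambda X)>0$ for all of them. Thus $\Omega_\lambda$ is positive definite and $N=1$.

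Finally, if $n\le4$ or $s\le3$, one of the three cases occurs, and Proposition 2.3 applies. ∎

**3.2. Approximation of the cone of multipliers.** We use a consequence of McMullen's upper bound theorem [7]: a polytope of dimension at most $d$ defined by $m$ inequalities has at most $C_d\,m^{\lfloor d/2\rfloor}$ vertices.

**Proposition 3.2.** *Suppose that a strict multiplier exists, and let $p$ be the dimension of $E=\operatorname{span}\Lambda$. There is a constant $C(\Lambda)$ with the following property. For each $\delta\in(0,1]$, at most $C(\Lambda)\,\delta^{-\lfloor(p-1)/2\rfloor/2}$ elements of $\Lambda$ generate a convex cone whose distance from every point of $M_0$ is at most $\delta$.*

*Proof.* Let $\lambda^*$ be strict. Cut each arc at its midpoint. Consider a closed half-arc with control value $u$, and a vertex $v\ne u$ of $U$. The formula $F(t)\lambda=\sigma_\lambda(t)(v-u)$ defines a $C^2$ curve $F$ in the dual space $E^*$.

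We have $F(t)\lambda^*>0$, except when $t=t_k$ and $v$ is the control value on the other side of $t_k$. In that case $F(t_k)=0$, because $E\subset L$. We then put $h(t)=F(t_k\pm t)/t$ and replace $F$ by the curve $\rho\mapsto h(\rho^2)$, which defines the same constraints. Taylor's formula gives $h'=O(1)$ and $h''=O(1/t)$. The second derivative $2h'(\rho^2)+4\rho^2h''(\rho^2)$ of the new curve is therefore bounded. Also $h(0)\lambda^*=D^k(\lambda^*)>0$.

Regard $\psi_0\ge0$ as the constraint given by a constant curve. After rescaling parameters,
$$\Lambda=\{\lambda\in E: F_i(\rho)\lambda\ge0\ \text{ for all } i \text{ and } 0\le\rho\le1\},$$
where the finitely many curves $F_i$ have Lipschitz derivatives and $F_i(\rho)\lambda^*\ge c>0$.

Let $P\supset\Lambda$ be the polyhedral cone obtained by keeping only $\rho=0,1/m,\dots,1$. By linear interpolation, $F_i(\rho)\lambda\ge-C|\lambda|m^{-2}$ for $\lambda\in P$ and all $\rho$. Hence
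$$\lambda+C'|\lambda|m^{-2}\lambda^*\in\Lambda\qquad\text{for all }\lambda\in P.\tag{3.3}$$
Choose orthonormal coordinates in $E$ and intersect $P$ with the $2p$ facets of $[-1,1]^p$. The resulting polytopes have $O(m^{\lfloor(p-1)/2\rfloor})$ vertices in total. Each point of $M_0$ is a nonnegative combination of these vertices, with coefficients summing to at most one. Shifting the vertices into $\Lambda$ by (3.3) changes this combination by $O(m^{-2})$. It remains to take $m$ of order $\delta^{-1/2}$. The property just proved involves only $\Lambda$, so the constant can be chosen to depend only on $\Lambda$. ∎

**3.3. The general bound.**

**Theorem 3.3.** *Let $n\ge5$ and $s\ge4$, and let Condition $\mathcal B$ hold with $\mathcal K\ne\{0\}$. Then (1.1) holds with a constant depending only on $s$ and $\Lambda$.*

*Proof.* By Theorem 3.1 we may assume $r\ge2$. Divide $\Omega$ by the denominator in Definition 2.2, so that $|\Omega(\lambda,\xi)|\le|\xi|^2$ on $\operatorname{co}M_0\times\mathcal K$.

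Since $M_0$ contains a basis of $E$, we have $|\Omega(\lambda,\xi)|\le C_1|\lambda||\xi|^2$ on $E\times\mathcal K$, with $C_1=C_1(\Lambda)\ge1$. Apply Proposition 3.2 with $\delta=\mu/(2C_1)$. For each unit vector $\xi\in\mathcal K$, some element of the approximating cone gives $\Omega\ge\mu/2$. Hence one of its generators gives $\Omega>0$. Since $p\le n-2$, we obtain $N\le C\mu^{-\lfloor(n-3)/2\rfloor/2}$.

For the other bound, put $\delta=\sqrt\mu/3$. Since $\dim\mathcal K\le s-2$, its unit sphere is covered by $C(s)\delta^{-(s-3)}$ balls of radius $\delta$ with centers on the sphere. On the ball with center $\xi^0$, write
$$\Omega(\lambda,\xi^0+h)=A(\lambda,h)+\Omega(\lambda,h),$$
where $A$ is linear in $\lambda$ and affine in $h$. Because $|\xi^0+h|\ge1/2$, we have $\max_{\lambda\in M_0}A(\lambda,h)\ge\mu/4-\delta^2$ for each $h$. By the minimax theorem, one $\lambda\in\operatorname{co}M_0$ satisfies $A(\lambda,h)\ge\mu/4-\delta^2$ on the whole ball. There it gives $\Omega\ge\mu/4-2\delta^2>0$. Thus $N\le C\mu^{-(s-3)/2}$. ∎

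## 4. Extremals that require many multipliers

**4.1. The control system.** Fix $n\ge5$ and $s\ge4$, let $\kappa$ be as in (1.1), and put $l=n-3-2\kappa\ge0$. The state is $x=(y,w)$, where
$$y\in\mathbb R^2,\qquad w=(w_0,w_1,\dots,w_\kappa,w')\in\mathbb R\times\mathbb C^\kappa\times\mathbb R^l=\mathbb R^{n-2}.$$
A dot between vectors denotes the real scalar product. For $0\le j\le\kappa$, let $e_j$ be the vector with $w_j=1$ and all other components zero. The coordinate $\tau=w_0$ serves as a clock.

Put $I_j=[j+\frac14,j+\frac34]$, $\varphi(\tau)=\sin(\pi\tau)/(2\pi)$, and
$$\beta_1=\beta_s=(1,0),\qquad\beta_k=(0,1)\quad(1<k<s),$$
$$\Gamma=\Big\{w:\ w_0=1,\ \ \sum_{j=1}^\kappa|w_j|+\sum_{j=1}^l|w'_j|\le1\Big\}.$$
Choose $C^\infty$ functions of $\tau$ as follows.

(i) $\nu$ takes values in $[-1,1]$ and equals $(-1)^j$ on $I_j$.

(ii) $\beta$ takes values in $\mathbb R^2$, vanishes on every $I_j$, and equals $(-1)^k\beta_k/2$ near $\tau=k$ for $k=1,\dots,s$.

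(iii) $\gamma$ takes values in $\Gamma$, passes through all extreme points of $\Gamma$ while $\tau\in I_s$, and satisfies
$$\gamma(1)=e_0+e_1,\qquad\gamma(j+1)=e_0+e_j\quad(1\le j\le\kappa),\qquad\gamma(k)=e_0\quad(\kappa+1<k\le s).$$

Such a curve $\gamma$ exists because $\Gamma$ is convex and its extreme points form $\kappa$ circles and $2l$ points. Consider the autonomous single-input system
$$\dot y=\beta(\tau)v,\qquad\dot w=e_0+\varphi(\tau)\gamma(\tau)v-G(\tau,y),\qquad v=u-\nu(\tau),\quad|u|\le1.\tag{4.1}$$

We first define $\mathcal T$ with $G=0$. It starts at $(y,w)=(0,e_0/4)$, uses $u=(-1)^j$ while $j<\tau<j+1$, and stops at $\tau=s+\frac34$. Along it, $\dot\tau=1+\varphi v\ge1$. On $I_j$ we have $v=0$, so $y$ has a constant value $\hat y_j$ there. Now put
$$G(\tau,y)=\frac12\sum_{j=2}^{s-2}\chi_j(\tau)\,G_j(y-\hat y_j).$$
Here $\chi_j$ is smooth, is supported in $I_j$, and has integral one. The homogeneous quadratic maps $G_j:\mathbb R^2\to\mathbb R^{n-2}$ will be chosen below. The function $G$ and its first derivatives vanish along $\mathcal T$. Hence it changes neither $\mathcal T$ nor $\Phi$, $\Lambda$, $\mathcal K$. We take the endpoints of $\mathcal T$ as $x_0$ and $x_1$.

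**4.2. Multipliers and quadratic form.** Since $[u]^k=2(-1)^k$ and $\varphi(k)=0$, we have $[\dot x]^k=(\beta_k,0)$. All components of $\psi$ other than $\psi_{w_0}$ are constant. Therefore $L=\{\lambda:\psi_y=0\}$ and $r=2$.

Write $\lambda\in L$ as $\lambda=(0,-\alpha)$ with $\alpha\in\mathbb R^{n-2}$. The Hamiltonian is constant on each arc and has no jumps, so it keeps its initial value $-\alpha_0$. Solving $H=-\alpha_0$ for $\psi_{w_0}$ gives
$$\psi_w=-\alpha+\frac{\varphi v\,(\alpha\cdot\gamma)}{1+\varphi v}\,e_0,\qquad\sigma_\lambda=-\frac{\varphi\,(\alpha\cdot\gamma)}{1+\varphi v},\qquad\psi_0=\alpha_0,\qquad D^k(\lambda)=\alpha\cdot\gamma(k).$$
Off the switching points, $\varphi u>0$. Thus (2.2) means that $\alpha\cdot\gamma\ge0$ along $\mathcal T$. By (iii),
$$\Lambda=\{(0,-\alpha):\ |\alpha_j|\le\alpha_0\ (1\le j\le\kappa),\ \ |\alpha'_j|\le\alpha_0\ (1\le j\le l)\}.\tag{4.2}$$
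The multiplier with $\alpha=e_0$ is strict.

Put $d=s-3$. Constant vectors $(\bar y,0)$ solve the linearized equation. Hence $\mathcal K$ has coordinates $z,\eta_1,\dots,\eta_d$ given by
$$\xi_1=z,\qquad\xi_{j+1}=\eta_j-\eta_{j-1}\quad(1\le j\le d+1),\qquad\xi_s=-z,$$
where $\eta_0=\eta_{d+1}=0$. On $(t_j,t_{j+1})$ we have $\bar w=0$ and $\bar y=(z,\eta_{j-1})$. The terms with $[H_x]^k$ in (2.4) vanish because $H_y=0$ along $\mathcal T$. On $I_j$ we have $\psi_w=-\alpha$ and $\dot\tau=1$. Consequently
$$\Omega(\lambda,\xi)=\alpha\cdot R(\xi),\qquad R(\xi)=\sum_{k=1}^s\gamma(k)\xi_k^2+\sum_{j=1}^{d}G_{j+1}(z,\eta_j).\tag{4.3}$$

**Proposition 4.1.** *Put $\ell_j=\eta_{j-1}+\eta_j$. The maps $G_j$ can be chosen, depending affinely on a parameter $\varepsilon$, so that on $\mathcal K$*
$$R=\sum_{j=1}^\kappa\big((z+\mathrm i\ell_j)^2e_j-(z^2+\ell_j^2)e_0\big)+\sum_{j=\kappa+1}^d(\eta_j-\eta_{j-1})^2e_0+\varepsilon\Big(z^2+\sum_{j=1}^\kappa\eta_j^2\Big)e_0.\tag{4.4}$$

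*Proof.* Only the monomials $z^2$, $z\eta_j$, $\eta_j^2$, and $\eta_{j-1}\eta_j$ occur in (4.3) and (4.4). In (4.3), the coefficient of $\eta_{j-1}\eta_j$ is $-2\gamma(j+1)$. In (4.4), it is $-2(e_0+e_j)$ for $j\le\kappa$ and $-2e_0$ for $j>\kappa$. These agree by (iii). The other coefficients can be prescribed freely through $G_2,\dots,G_{d+1}$. ∎

**4.3. The lower bound.**

**Theorem 4.2.** *Let $n\ge5$, $s\ge4$, and $0<\varepsilon<1$, and choose $G$ as in Proposition 4.1. Then $\mathcal T$ satisfies Condition $\mathcal B$ and is a strict strong local minimum. The cone $\Lambda$ does not depend on $\varepsilon$, and*
$$N\ge(107\,\varepsilon)^{-\kappa/2},\qquad\mu\ge c\,\varepsilon\tag{4.5}$$
*with $c=c(n,s)>0$. Hence $N$ is unbounded for every such pair $(n,s)$, and the exponent in Theorem 3.3 cannot be lowered.*

*Proof.* Scale the nonzero multipliers so that $\alpha_0=1$. Then $1\le|\alpha|\le\sqrt n$. By (4.2) and (4.4),
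$$\max_\alpha\alpha\cdot R=\sum_{j=\kappa+1}^d(\eta_j-\eta_{j-1})^2+\varepsilon\Big(z^2+\sum_{j=1}^\kappa\eta_j^2\Big)\ge c'\varepsilon|\xi|^2.$$
Also $|R(\xi)|\le C|\xi|^2$, uniformly in $\varepsilon$. This proves Condition $\mathcal B$ and the bound on $\mu$. Optimality follows from Theorem 2.1.

Consider the critical elements with
$$z=1,\qquad(\eta_1,\dots,\eta_\kappa)\in[-1,1]^\kappa,\qquad\eta_j=\eta_\kappa\quad(\kappa<j\le d).$$
The map $(\eta_1,\dots,\eta_\kappa)\mapsto\ell=(\ell_1,\dots,\ell_\kappa)$ has determinant one. So the vectors $\ell$ fill a subset of $[-2,2]^\kappa$ of volume $2^\kappa$.

Put $\omega(t)=(1+\mathrm it)/(1-\mathrm it)$. For $|\alpha_j|\le1$,
$$\operatorname{Re}\big(\bar\alpha_j(1+\mathrm i\ell_j)^2\big)-(1+\ell_j^2)=-(1+\ell_j^2)\big(1-\operatorname{Re}(\bar\alpha_j\,\omega(\ell_j))\big)\le-\tfrac12|\omega(\ell_j)-\alpha_j|^2.$$
Therefore $\Omega\ge0$ at one of these elements implies
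$$\sum_{j=1}^\kappa|\omega(\ell_j)-\alpha_j|^2\le2\varepsilon(1+\kappa)\le4\kappa\varepsilon.$$
On $[-2,2]$ we have
$$|\omega(t)-\omega(t')|=\frac{2|t-t'|}{\sqrt{(1+t^2)(1+t'^2)}}\ge\frac25|t-t'|.$$
Hence, for a fixed multiplier, the set of these $\ell$ with $\Omega\ge0$ has diameter at most $10\sqrt{\kappa\varepsilon}$.

The unit ball of $\mathbb R^\kappa$ has volume at most $(2\pi\mathrm e/\kappa)^{\kappa/2}$. By the isodiametric inequality, the set has volume at most $(50\pi\mathrm e\,\varepsilon)^{\kappa/2}$. Since $N$ such sets cover a set of volume $2^\kappa$ and $50\pi\mathrm e/4<107$, the bound on $N$ follows.

Finally, (4.5) gives $N\ge c''\mu^{-\kappa/2}$. Since $N\to\infty$ as $\varepsilon\to0$ while $\Lambda$ stays fixed, Theorem 3.3 shows that $\mu\to0$. ∎

## 5. The five-dimensional example

Let $n=5$ and $s=4$, and write $\eta=\eta_1$. Then
$$\Omega=\operatorname{Re}\big(\bar\alpha_1(z+\mathrm i\eta)^2\big)-(1-\varepsilon)\alpha_0(z^2+\eta^2),\qquad|\alpha_1|\le\alpha_0.\tag{5.1}$$
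Rotated indefinite forms of this kind also underlie the finite-dimensional example in [3]. Put $z+\mathrm i\eta=\mathrm e^{\mathrm i\vartheta/2}$. A nonzero multiplier gives $\Omega\ge0$ on an arc of angles $\vartheta$ of length at most $2\arccos(1-\varepsilon)$. If $|\alpha_1|=\alpha_0$, it gives $\Omega>0$ on an open arc of exactly this length. Thus no multiplier has a positive semidefinite form, and
$$N=\Big\lfloor\frac{\pi}{\arccos(1-\varepsilon)}\Big\rfloor+1.\tag{5.2}$$

**5.1. The endpoint map.** Start from $y=(z^0,\eta^0)$, $w=e_0/4$, and switch when $\tau$ reaches levels $\tau_k$ close to $k$. Put $W=te_0-w$ and use $\tau$ as the independent variable. Outside $I_2$,
$$\frac{dy}{d\tau}=\frac{\beta v}{1+\varphi v},\qquad\frac{dW}{d\tau}=-\frac{\varphi\gamma v}{1+\varphi v}.\tag{5.3}$$
The right-hand sides depend only on $\tau$ and $u$. Replace $\tau_k$ by the local coordinate
$$\xi_k=\int_{\tau_k}^k\frac{d\tau}{\big(1+\varphi\,(u^{k+}-\nu)\big)\big(1+\varphi\,(u^{k-}-\nu)\big)}.$$
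By (5.3), moving the $k$th switching changes $y$ by exactly $\beta_k\xi_k$ and changes $W$ by $\frac12\gamma(k)\xi_k^2+O(|\xi_k|^3)$. On $I_2$, $y$ is constant and $dW/d\tau=G/(1-e_0\cdot G)$.

Put $z=z^0+\xi_1$, $\eta=\eta^0+\xi_2$, $\eta^1=\eta+\xi_3$, $z^1=z+\xi_4$, and $P=(z^0,\eta^0,z,\eta,z^1,\eta^1)$. On $I_4$, both $y$ and $W$ are constant. They depend smoothly on $P$, with
$$y=\hat y_4+(z^1,\eta^1),\qquad W=\hat W+\frac12\sum_{k=1}^4\gamma(k)\xi_k^2+\frac12G_2(z,\eta)+O(|P|^3),\tag{5.4}$$
where $\hat W$ is the value for $\mathcal T$. On the final hyperplane $\tau=19/4$, the pair $(y,W)$ is a system of affine coordinates for $(T,x(T))$.

**5.2. Perturbation of the system.** Nonuniqueness of the multiplier might seem to be a degeneracy that a small change of the system removes. In fact, the extremal only moves.

**Theorem 5.1.** *For every $m$ there are a closed ball in $\mathbb R^5$ and a nonempty $C^2$-open set of pairs $(a,B)$ of vector fields on it with the following property. For suitable endpoints, the system $\dot x=a(x)+B(x)u$, $|u|\le1$, has an extremal with four switchings that satisfies Condition $\mathcal B$ and has $N\ge m$. In particular, there are polynomial systems with this property.*

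*Proof.* Fix $\varepsilon$ with $\pi/\arccos(1-\varepsilon)\ge m$, and a ball containing $\mathcal T$ in its interior. Take any sequence of systems converging to (4.1) in $C^2$ on the ball. It suffices to prove the property for all but finitely many of them.

*Persistence of the rank.* The hyperplanes $\tau=\text{const}$ are crossed transversally. So the prescription of section 5.1 defines perturbed maps $P\mapsto(y,W)$, evaluated at $\tau=19/4$, that converge to (5.4) in $C^2$ near $P=0$. The derivative of such a map with respect to $(z,\eta,z^1,\eta^1)$ has rank two exactly when the $3\times2$ matrix
$$\Sigma(P)=W_{(z,\eta)}-W_{(z^1,\eta^1)}\big(y_{(z^1,\eta^1)}\big)^{-1}y_{(z,\eta)}$$
vanishes. For the unperturbed system, $\Sigma=(W_z,W_\eta)$ and $\Sigma(0)=0$. Its derivatives at $0$ with respect to $z^0,z^1,\eta^0,\eta^1$ are
$$-(e_0+e_1,0),\qquad-(e_0,0),\qquad-(0,e_0+e_1),\qquad-(0,e_0).$$
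They span $V\times V$, where $V$ is the real span of $e_0,e_1$. By (4.4), $R\equiv2z\eta\,\mathrm ie_1$ modulo $V$. Thus the derivatives with respect to $z$ and $\eta$ equal $(0,\mathrm ie_1)$ and $(\mathrm ie_1,0)$ modulo $V\times V$. Hence $\Sigma'(0)$ is invertible, and the perturbed maps $\Sigma$ have zeros tending to $0$. Let $\tilde{\mathcal T}$ be the corresponding trajectories.

For a fixed initial point, the switching times depend on the switching levels through a triangular Jacobian with nonzero diagonal. The derivative of $(T,x(T))$ with respect to $t_k$ is the projection of $(0,-\tilde\Phi(T)\tilde g_k)$ along $(1,\dot x(T))$ onto the tangent space of the final hyperplane. This projection is injective on vectors with zero time component. Therefore $\tilde{\mathcal T}$ has $\tilde r=2$.

*Persistence of the multipliers.* Reparametrize each arc affinely over the corresponding arc of $\mathcal T$. Then the switching functions converge in $C^1$ on each arc, and the vectors $\tilde g_k$ and forms $\tilde\Omega$ converge. Since the rank is constant, $\tilde L\to L$ and $\tilde{\mathcal K}\to\mathcal K$.

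Take finitely many strict multipliers of $\mathcal T$ that suffice in (2.6), and project them orthogonally onto $\tilde L$. The new switching functions vanish at the switching points, by the definition of $\tilde L$. By $C^1$ convergence, these zeros are eventually simple, there are no other zeros, and the signs are correct. Also $\psi_0>0$. The projections are thus strict multipliers of $\tilde{\mathcal T}$. By compactness of the unit sphere, they eventually verify (2.6) on $\tilde{\mathcal K}$.

Suppose that $\tilde N<m$ along a subsequence. Passing to limits in (2.2) and (2.6), we find fewer than $m$ elements of $M_0$ whose forms have a nonnegative maximum on $\mathcal K$. This contradicts the bound on the arcs after (5.1).

The last assertion follows from the $C^2$ density of polynomials. ∎

**5.3. Verification functions.** The obstruction also affects proofs by the Hamilton–Jacobi inequality. Let $S(t,x)$ be continuous on a neighborhood of the graph of $\mathcal T$. We call $S$ a *verification function* if it is nondecreasing along all trajectories in this neighborhood and
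$$S(0,x_0)=0,\qquad S(t,x_1)\le t-T\quad\text{for }t\le T\text{ close to }T.$$
Let $(t^*,x^*)$ be the point of $\mathcal T$ with $\tau=17/4$. It lies inside the last arc.

**Proposition 5.2.** *Let $S$ be a verification function for the five-dimensional system (4.1). Suppose that at every point near $(t^*,x^*)$ it equals one of the $C^1$ functions $S_1,\dots,S_m$. Then*
$$m\ge\pi\Big/\arccos\frac{1-\varepsilon}{1+2\varepsilon}.$$

*Proof.* Restrict all functions to the affine space $\tau=17/4$, $y=\hat y_4$, with coordinate $X=W-\hat W\in\mathbb R^3$. Since $S$ vanishes along $\mathcal T$, we have $S=0$ at $X=0$. Fix $\vartheta$ and put $R_\vartheta=\mathrm e^{\mathrm i\vartheta}e_1-(1-\varepsilon)e_0$. In (5.4), take $z+\mathrm i\eta=\sqrt{2\rho}\,\mathrm e^{\mathrm i\vartheta/2}$ and the other parameters zero. This shows that $S\ge0$ at a point $\rho R_\vartheta+o(\rho)$.

On $I_4$, equations (5.3) keep $y$ fixed and allow $dW/d\tau=c(\tau)\gamma(\tau)$ for every sufficiently small measurable $c\ge0$. The vectors $\int_{I_4}c\gamma\,d\tau$ with bounded $c\ge0$ form a dense convex subset of the cone over $\Gamma$. They therefore include its interior point $(1+\varepsilon)e_0-\mathrm e^{\mathrm i\vartheta}e_1$. For small $\rho$ we can thus steer $W-\hat W$ from $\rho(R_\vartheta-3\varepsilon e_0)$ to $-\rho\varepsilon e_0$. This means reaching $x_1$ at time $T-\rho\varepsilon$. Hence $S\le-\rho\varepsilon$ at $\rho(R_\vartheta-3\varepsilon e_0)$.

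Let $0<\delta<\varepsilon$. On the segment between the two points, $S$ takes the value $-\delta\rho$. Letting $\rho\to0$ along a subsequence, we find $i$ and $\theta\in[0,3\varepsilon]$ with $S_i(0)=0$ and $dS_i(0)(R_\vartheta-\theta e_0)=-\delta$. Now let $\delta\to0$. Some nonzero differential $dS_i(0)$ then vanishes at a point $R_\vartheta-\theta e_0$ with $\theta\in[0,3\varepsilon]$.

Thus every ray $\arg\zeta=\vartheta$ meets one of at most $m$ lines $\{\zeta\in\mathbb C:dS_i(0)(\zeta e_1-e_0)=0\}$ inside the annulus with radii $r_1=(1+2\varepsilon)^{-1}$ and $r_2=(1-\varepsilon)^{-1}$. The part of a line in this annulus subtends a total angle of at most $2\arccos(r_1/r_2)$, with equality for tangents to the inner circle. The claim follows. ∎

## 6. Conclusion

For normal extremals with fixed endpoints, the $Q$-test of [6] verifies everything that Condition $\mathcal B$ does when $n\le4$ or $s\le3$. Neither bound can be raised, even for autonomous polynomial systems with one input. Beyond this range, the maximum over $M_0$ cannot be replaced by a maximum over a number of multipliers bounded in terms of $n$ and $s$. For a fixed cone of multipliers the number needed is $O(\mu^{-\kappa/2})$, and for the cones (4.2) this order is attained.

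Abnormal extremals and general boundary conditions have not been treated. Endpoint terms can destroy the structure (3.1), so the thresholds for those problems may differ.
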